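# LAWS OF THE ITERATED AND SINGLE LOGARITHM FOR CONSTANT-GAIN ALGORITHMS WITH DECISION-DEPENDENT MARKOV NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic algorithms that act on a Markovian environment through finitely many decisions, and run them with every constant gain $\varepsilon$ on one random input. We assume bounded updates that are Lipschitz for each decision, a margin condition on the decisions, uniform ergodicity, and a smooth mean field. On a finite horizon the distance to the mean ODE is then almost surely $O(\sqrt{\varepsilon\log\varepsilon^{-1}})$. If copies of the environment coalesce uniformly, a functional law of the iterated logarithm holds. For finite irreducible environments with a fixed family of transition maps, and under a nondegeneracy condition, we prove a dichotomy. The iterated logarithm law holds exactly when an explicit matrix $D$ vanishes along the ODE trajectory. Otherwise a functional law of the *single* logarithm holds, with normalization $\sqrt{2\kappa\varepsilon\log\varepsilon^{-1}}$ and a cluster set determined by $D$. Here $\kappa=1/2$ if the algorithm starts at an equilibrium, and $\kappa=1$ if not. Two algorithms with the same distribution for each fixed gain can lie on opposite sides of the dichotomy.

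**Key words.** constant-gain algorithm, state-dependent noise, coalescence, functional law of the iterated logarithm, law of the single logarithm

**AMS subject classifications.** 60F15, 60F17, 62L20, 93E35

## 1. Introduction.

An adaptive algorithm that influences its own data can often be written as

$$
\begin{aligned}
a^\varepsilon_{n+1}&=a(\theta^\varepsilon_n,X^\varepsilon_n,U_{n+1}),\\
X^\varepsilon_{n+1}&=f(X^\varepsilon_n,a^\varepsilon_{n+1},U_{n+1}),\\
\theta^\varepsilon_{n+1}&=\theta^\varepsilon_n+\varepsilon H(\theta^\varepsilon_n,X^\varepsilon_n,a^\varepsilon_{n+1},U_{n+1}).
\end{aligned}\tag{1.1}
$$

The *inputs* $U_n$ are i.i.d. and are shared by all gains $\varepsilon\in(0,1]$. The *decisions* $a_n^\varepsilon$ lie in a finite set $\mathcal A$, the *state* $X_n^\varepsilon$ of the environment lies in a space $S$, and $\theta_n^\varepsilon\in\mathbb R^d$ is the *estimate*. The initial pair $(\theta_*,x_*)$ is nonrandom. Sign algorithms, decision-directed filters, and reinforcement learning with finitely many actions have this form.

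Averaging the update over the environment gives a vector field $h$ and the ODE

$$\dot\theta^0(t)=h(\theta^0(t)),\qquad\theta^0(0)=\theta_*.\tag{1.2}$$

Fix a horizon $T\in(0,\infty)$, and define $\Theta^\varepsilon$ on $[0,T]$ by linear interpolation of

$$\Theta^\varepsilon(n\varepsilon)=\varepsilon^{-1/2}\big(\theta^\varepsilon_n-\theta^0(n\varepsilon)\big).\tag{1.3}$$

The weak convergence of such processes to a Gauss–Markov limit is classical [2, 3]. For sums of i.i.d. variables, the almost-sure companion of this statement is Strassen's functional law of the iterated logarithm (LIL) [14].

Kouritzin and Heunis [12] proved a functional LIL for averaged ODEs. Joslin and Heunis [9] proved one for the linear stochastic gradient algorithm with L-mixing data. They left open the general classes of [2, 3], which allow state-dependent noise and discontinuous updates. More recently, Kifer [11] obtained almost-sure approximations and a functional LIL for smooth averaging problems, and Keslin and Wu [10] obtained Gaussian couplings in probability for smooth stochastic gradient descent. In these four works the estimates do not affect the noise. When they do, even almost-sure convergence to the ODE can fail, as Bakhtin and Kifer [1] showed.

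An almost-sure statement as $\varepsilon\to0$ concerns uncountably many runs at once. Their joint law is not determined by the transition kernel of the environment, and we shall see that the answer is not determined by it either. Under the boundedness, smoothness, margin, and ergodicity conditions (C1)–(C3) of section 2, we prove the following.

1. Almost surely, $\sup_t|\Theta^\varepsilon(t)|=O(\sqrt{\log\varepsilon^{-1}})$.
2. If copies of the environment coalesce uniformly, the functional LIL holds, despite feedback and discontinuities.
3. For finite environments satisfying (C5) and (C6), we find the exact cluster set of $\Theta^\varepsilon/\sqrt{\log\varepsilon^{-1}}$. The LIL holds if and only if this set is $\{0\}$.

The third statement is the main result. Our hypotheses do not cover the unbounded L-mixing data of [9], nor feedback through a continuum of decisions.

A single logarithm is familiar for arrays with independent rows [8]. Here all runs use the same input, so the independence has to be produced by the dynamics. We show that the gains in $[1/N,2/N]$ generate only $O(N)$ decision sequences on average. We then show that, in the setting of statement 3, almost $N^\kappa$ of the runs have pairwise nearly uncorrelated noise once a common part is removed.

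Several tools are borrowed. The Poisson equation is used as in [2]. The counting argument is a many-to-one identity of the kind used for branching processes [13]. Counting the behaviors of an algorithm as a parameter varies is also a theme of algorithm selection [7]. Chaining, exponential tilting, and the second moment method are standard.

Section 2 gives the conditions. Section 3 states the main results and deduces them from three auxiliary theorems, which are proved in sections 4, 5, and 6. Section 7 proves the technical lemmas, and section 8 collects martingale inequalities.

## 2. Conditions.

**Notation 2.1.** All spaces are standard Borel, all given maps are Borel, and the probability space is complete. We write $U$ for a copy of $U_1$, and $c,C$ for positive constants that may change from line to line. Put

$$F(\theta,x,u)=f(x,a(\theta,x,u),u),\qquad P_\theta(x,\cdot)=P(F(\theta,x,U)\in\cdot).$$

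A *frozen chain* is a sequence $x_{n+1}=F(\theta,x_n,U_{n+1})$ with $\theta$ fixed.

The following three conditions are always in force.

**(C1)** $H$ is bounded, and Lipschitz in $\theta$ uniformly in its other arguments.

**(C2)** There is a Borel *margin* $\Delta(\theta,x,u)\in[0,\infty]$ such that $a(\theta',x,u)=a(\theta,x,u)$ whenever $|\theta'-\theta|<\Delta(\theta,x,u)$, and
$$P(\Delta(\theta,x,U)\le r)\le Cr\qquad\text{for all }\theta,\ x,\ r\ge0.$$

**(C3)** Each $P_\theta$ has an invariant law $\pi_\theta$, and $\|P_\theta^n(x,\cdot)-\pi_\theta\|_{TV}\le Ce^{-cn}$ for all $\theta,x,n$. The function
$$h(\theta)=\int\bar H(\theta,x)\,\pi_\theta(dx),\qquad\bar H(\theta,x)=EH(\theta,x,a(\theta,x,U),U),$$
has a Lipschitz derivative near $\theta^0([0,T])$.

**Remark 2.2.** Condition (C2) holds when an action is drawn by comparing a uniform variable with cumulative probabilities that are uniformly Lipschitz in $\theta$. It also holds for $\operatorname{sign}(Y-\theta\cdot Z)$ when $Z$ is bounded and $Y$ has a bounded conditional density.

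All conditions in this section need only hold for $\theta$ in a closed convex set whose interior contains $\theta^0([0,T])$. To see this, compose $a$ and $H$ with the projection onto that set. By Theorem 3.2(a), almost surely this leaves all runs with small gain unchanged on the horizon.

**Lemma 2.3** (proved in section 7). *Let $R(\theta,x)$ be bounded, and Lipschitz in $\theta$ uniformly in $x$. Then $\bar R(\theta)=\int R(\theta,x)\pi_\theta(dx)$ is Lipschitz, and $v_R-P_\theta v_R=R-\bar R$ has a bounded solution that is uniformly Lipschitz in $\theta$.*

In particular $h$ is Lipschitz, so $\theta^0$ is defined for all times.

Call a bounded $\mathbb R^d$-valued function $\mu(\theta,x,u)$ an *increment function* if $E\mu(\theta,x,U)=0$ and
$$|\mu(\theta',x,u)-\mu(\theta,x,u)|\le C|\theta'-\theta|\quad\text{whenever }|\theta'-\theta|<\Delta(\theta,x,u).$$
By (C2), it satisfies

$$E|\mu(\theta',x,U)-\mu(\theta,x,U)|^j\le C|\theta'-\theta|,\qquad j=1,2.\tag{2.1}$$

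Its covariance $\Sigma_\mu(\theta)=\int E[\mu\mu^\top(\theta,x,U)]\,\pi_\theta(dx)$ is therefore Lipschitz. With $v=v_{\bar H}$, the basic example is

$$m(\theta,x,u)=H(\theta,x,a(\theta,x,u),u)-h(\theta)+v(\theta,F(\theta,x,u))-v(\theta,x).\tag{2.2}$$

The matrix $A=\Sigma_m$ is the usual asymptotic covariance of the updates.

**Definition 2.4.** A Borel map $y$ on $S$ is a *coalescing factor* if it has two properties.

- The equality $y(x)=y(x')$ implies $y(F(\theta,x,u))=y(F(\theta,x',u))$.
- There are $\ell$ and $p_0>0$ such that, for all $\theta,x,x'$, the frozen chains from $x$ and $x'$ have the same value of $y$ at time $\ell$ with probability at least $p_0$.

The next condition is assumed only where stated.

**(C4)** The identity map of $S$ is a coalescing factor.

This holds for a delay line of inputs, and for an environment that restarts from a fixed state with fixed probability at each step. It also holds for a finite environment whose states use independent inputs.

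To treat environments that need not coalesce, we use the following condition.

**(C5)** $S$ is finite and $P_\theta$ is irreducible. There is a set $\mathcal M$ of maps $S\to S$ that contains every $F(\theta,\cdot,u)$, and $P(F(\theta,\cdot,U)=g)\ge c$ for all $\theta$ and all $g\in\mathcal M$.

Assume (C5) for the rest of this section. A *product* is a composition of maps in $\mathcal M$. Let $k$ be the least cardinality of $\sigma(S)$ over all products $\sigma$. This is the coalescence number of Grimmett and Holmes [6]. Let $\mathcal B$ be the family of $k$-element sets $\sigma(S)$.

By minimality, each $g\in\mathcal M$ maps each $B\in\mathcal B$ bijectively onto a member of $\mathcal B$. Fix a product $\sigma_0$ with $|\sigma_0(S)|=k$. It sends every $B\in\mathcal B$ to $\sigma_0(S)$. By irreducibility, $x_*$ belongs to some $B_*\in\mathcal B$.

**Remark 2.5** (the extended algorithm). Replace $S$ by $\hat S=\{(B,x):x\in B\in\mathcal B\}$. Start at $(B_*,x_*)$, and move both coordinates by $F(\theta,\cdot,u)$. The estimates are unchanged.

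This algorithm again has the form (1.1), with decision $(a(\theta,x,u))_{x\in S}$ and margin $\min_x\Delta(\theta,x,u)$. Transitions for decision–input pairs that never occur are defined arbitrarily. It satisfies (C3) by Doeblin's criterion: move $x$ to $x_*$ in a fixed large number of steps, and then apply $\sigma_0$. The map $(B,x)\mapsto B$ is a coalescing factor.

For the extended algorithm, define two increment functions and a matrix by

$$\bar m(\theta,B,u)=\frac1k\sum_{y\in B}m(\theta,y,u),\qquad\tilde m=m-\bar m,\qquad D=\Sigma_{\tilde m}.\tag{2.3}$$

Thus $D$ measures the noise that is not shared by the $k$ trajectories that never merge. If $k=1$, then $D=0$.

Give $S\times S$ the directed edges $(x,y)\to(gx,gy)$ for $g\in\mathcal M$. A *class* is a closed communicating class of this graph. The diagonal is one such class. A pair $(g,g')\in\mathcal M^2$ *links* a class $\Gamma$ to a class $\Gamma'$ if $\Gamma'$ can be reached from $(gx,g'y)$ for some $(x,y)\in\Gamma$. Put

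$$p_{gg'}(\theta,\theta')=P\big(F(\theta,\cdot,U)=g,\ F(\theta',\cdot,U)=g'\big),$$
$$s_\Gamma(\theta)=\sum_{(x,y)\in\Gamma}E|m(\theta,x,U)-m(\theta,y,U)|^2.$$

Both functions are Lipschitz.

**(C6)** For almost every $t\in[0,T]$, there are an open set $V\ni\theta^0(t)$ and a constant $c>0$ such that:

(i) for all distinct $\theta,\theta'\in V$, any class can be joined to any other by a chain of links $(g,g')$ with $p_{gg'}(\theta,\theta')\ge c|\theta-\theta'|$;

(ii) each class $\Gamma$ is either *silent*, meaning $s_\Gamma=0$ on $V$, or *noisy*, meaning $s_\Gamma\ge c$ on $V$.

**Remark 2.6.** Part (i) says that the environment responds to changes of $\theta$ at first order. Part (ii) excludes only boundary points of the zero sets of the functions $s_\Gamma$.

For an example of (i), arrange $k$ data sources in a ring. Let the algorithm advance to the next source when $Y>\theta\cdot Z$, and stay otherwise. Here $Z$ is bounded with nonsingular second moment, and $Y$ is an independent standard normal. The classes are the sets $\{y-x=\text{const}\}$. Either of the two off-diagonal pairs of maps joins them all. On bounded sets, one of these pairs has probability at least $c|\theta-\theta'|$.

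## 3. The main results.

**Notation 3.1.** Let $\|\cdot\|$ be the supremum norm on $C([0,T],\mathbb R^d)$. As in [9], $\phi_\varepsilon\twoheadrightarrow K$ means that $\operatorname{dist}(\phi_\varepsilon,K)\to0$ and that every point of $K$ is an accumulation point as $\varepsilon\to0$.

Let $G$ be the bounded, injective linear map that sends $w$ to the solution of
$$\phi(t)=w(t)+\int_0^t\nabla h(\theta^0(s))\phi(s)\,ds.$$
For a continuous covariance function $\Sigma$, define the compact convex sets

$$K_0[\Sigma]=\Big\{\int_0^\cdot\Sigma(\theta^0(s))^{1/2}\psi(s)\,ds:\ \int_0^T|\psi|^2\le1\Big\},\qquad K[\Sigma]=G(K_0[\Sigma]).$$

The normalization is that of [14]. Finally, put

$$\kappa=1\ \text{ if }h(\theta_*)\ne0,\qquad\kappa=\tfrac12\ \text{ if }h(\theta_*)=0.$$

**Theorem 3.2.** *Suppose (C1)–(C3).*

(a) *Almost surely, $\operatorname{dist}\big(\Theta^\varepsilon/\sqrt{2\kappa\log\varepsilon^{-1}},\,K[A]\big)\to0$.*

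(b) *If (C4) also holds, then*
$$\frac{\Theta^\varepsilon}{\sqrt{2\log\log\varepsilon^{-1}}}\twoheadrightarrow K[A]\quad a.s.\tag{3.1}$$

**Theorem 3.3.** *Suppose (C1)–(C3) and (C5).*

(a) *If $D(\theta^0(t))=0$ for all $t\in[0,T]$, then (3.1) holds.*

(b) *If (C6) holds, then*
$$\frac{\Theta^\varepsilon}{\sqrt{2\kappa\log\varepsilon^{-1}}}\twoheadrightarrow K[D]\quad a.s.\tag{3.2}$$

*Hence, under (C6), the LIL (3.1) holds if and only if $D$ vanishes on $\theta^0([0,T])$.*

**Remark 3.4.** Following [9], we first treat a simpler process and then transfer the result through $G$. For an increment function $\mu$, put
$$M_n^\varepsilon[\mu]=\sum_{j<n}\mu(\theta_j^\varepsilon,X_j^\varepsilon,U_{j+1}),\qquad W^\varepsilon[\mu](t)=\sqrt\varepsilon\,M^\varepsilon_{t/\varepsilon}[\mu],$$
with linear interpolation. The two parts $\bar m$ and $\tilde m$ of the noise will obey different laws.

**Theorem 3.5** (proved in section 4). *Suppose (C1)–(C3), and let $\mu$ be an increment function. Almost surely,*
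$$\|\Theta^\varepsilon-G(W^\varepsilon[m])\|\to0\quad\text{and}\quad\operatorname{dist}\Big(\frac{W^\varepsilon[\mu]}{\sqrt{2\kappa\log\varepsilon^{-1}}},K_0[\Sigma_\mu]\Big)\to0.$$

**Theorem 3.6** (proved in section 5). *Suppose (C1)–(C3). If an increment function $\mu$ depends on the state only through a coalescing factor, then $W^\varepsilon[\mu]/\sqrt{2\log\log\varepsilon^{-1}}\twoheadrightarrow K_0[\Sigma_\mu]$ a.s.*

**Theorem 3.7** (proved in section 6). *Suppose (C1)–(C3) and (C5).*

(a) *If $D$ vanishes on $\theta^0([0,T])$, then $\|W^\varepsilon[\tilde m]\|\to0$ a.s.*

(b) *Under (C6), almost surely every point of $K_0[D]$ is an accumulation point of $W^\varepsilon[\tilde m]/\sqrt{2\kappa\log\varepsilon^{-1}}$.*

*Proof of Theorems 3.2 and 3.3.* Theorem 3.2 follows from Theorems 3.5 and 3.6 with $\mu=m$.

For Theorem 3.3, use the extended algorithm to write
$$\Theta^\varepsilon=G(W^\varepsilon[\bar m])+G(W^\varepsilon[\tilde m])+o(1).$$
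Theorem 3.6 applies to the first term. In case (a), the second term tends to zero and $\Sigma_{\bar m}=A$ along the trajectory, which gives (3.1). In case (b), the first term is $o(\sqrt{\log\varepsilon^{-1}})$, and Theorems 3.5 and 3.7(b) give (3.2). Finally, $K[D]\ne\{0\}$ unless $D$ vanishes on the trajectory, and in that situation (3.2) excludes (3.1). ∎

**Example 3.8.** Let $S=\mathcal A=\{-1,1\}$, and let $U$ be uniform on $\mathbb R/\mathbb Z$. Put $a(\theta,u)=1$ if $u-\theta\in[0,\frac12)$ mod 1, and $a(\theta,u)=-1$ otherwise. Consider
$$\theta_{n+1}=\theta_n+\varepsilon(X_{n+1}-\theta_n)$$
with either of the environments
$$\text{(I)}\quad X_{n+1}=a(\theta_n,U_{n+1}),\qquad\qquad\text{(II)}\quad X_{n+1}=X_n\,a(\theta_n,U_{n+1}).$$
In both cases, for each fixed gain, $X_1,X_2,\dots$ are independent fair signs. Conditions (C1)–(C3) and (C5) hold on bounded intervals, with $h(\theta)=-\theta$ and $A=1$.

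In (I) we have $k=1$, so (C6) is trivial and the LIL holds. In (II) we have $k=2$ and $D=1$. The two classes are interchanged whenever the decisions differ, which has probability $2|\theta-\theta'|$ for nearby parameters. So (C6) holds, and for each $t>0$,
$$\limsup_{\varepsilon\to0}\frac{\theta^\varepsilon_{\lfloor t/\varepsilon\rfloor}-e^{-t}\theta_*}{\sqrt{\varepsilon\log\varepsilon^{-1}}}=\sqrt{\kappa(1-e^{-2t})}\quad a.s.$$

Thus Theorem 3.2(a) is sharp, including its constant. Moreover, no criterion expressed through the distributions of single runs can characterize the LIL.

Some condition like (C6)(i) is also necessary. If $a(\theta_n,\cdot)$ is replaced by $a(0,\cdot)$ in (II), then $D=1$ still, but the data are exogenous and the error has the iterated logarithm order by [9].

## 4. Proof of Theorem 3.5.

**Notation 4.1.** From now on $N$ is large, gains lie in $[1/N,2/N]$, and times lie in $[0,n_N]$, where $n_N=\lceil TN\rceil+1$.

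An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. Borrowing a notation from random matrix theory [4], we write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le N^\zeta Z$ w.o.p. for every $\zeta>0$. All such bounds are uniform in gains, runs, and times, so polynomially many of them may be used at once.

**Definition 4.2.** Let $(\mathcal F_n)$ be a filtration such that $U_{n+1}$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. An *$N$-run* is an adapted sequence $(\theta_n,X_n,a_n)$, started at $(\theta_*,x_*)$, that obeys (1.1) with one exception. The decision is unrestricted at *free steps*, namely those with
$$\Delta(\theta_n,X_n,U_{n+1})\le C_0/N.$$
The constant $C_0$ is fixed in Lemma 4.4.

The algorithm itself is an $N$-run. We define $\Theta$, $M$, and $W$ for $N$-runs by the earlier formulas, and abbreviate $\mu(\theta_n,X_n,U_{n+1})$ to $\mu_{n+1}$. Each step is free with conditional probability at most $C/N$. The number $\nu$ of free steps therefore satisfies

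$$Eb^\nu\le C_b\ \text{ for every }b\ge1,\qquad\nu\prec1.\tag{4.1}$$

**Lemma 4.3** (proved in section 7). *For an $N$-run put $\hat\theta_n=\theta_n+\varepsilon v(\theta_n,X_n)$. At each step where the decision obeys (1.1),*
$$\hat\theta_{n+1}-\hat\theta_n=\varepsilon h(\theta_n)+\varepsilon m_{n+1}+O(N^{-2}).\tag{4.2}$$
*Moreover, for every increment function $\mu$,*
$$\theta_n-\theta^0(n\varepsilon)\prec N^{-1/2},\qquad\|\Theta-G(W[m])\|\prec N^{-1/2},\tag{4.3}$$
$$\varepsilon\sum_{j<n}E[\mu_{j+1}\mu_{j+1}^\top\mid\mathcal F_j]-\int_0^{n\varepsilon}\Sigma_\mu(\theta^0(s))\,ds\prec N^{-1/2}.\tag{4.4}$$

The next lemma replaces an interval of gains by a single $N$-run. For a word $w\in\mathcal A^{n_N}$, the *forced run* $(\varepsilon,w)$ uses the decisions $w$ in the last two equations of (1.1). Let $w(\varepsilon')$ be the word produced by the algorithm with gain $\varepsilon'$. Say that $\varepsilon'$ is *attached* to $\varepsilon$ if
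$$|\varepsilon/\varepsilon'-1|\,\max_n|\theta_n^{\varepsilon'}-\theta_*|\le1/N.$$

**Lemma 4.4.** *Let $C_0$ be large enough.*

(a) *If $\varepsilon'$ is attached to $\varepsilon$, then the forced run $(\varepsilon,w(\varepsilon'))$ satisfies*
$$X_n=X_n^{\varepsilon'},\qquad|\theta_n-\theta_n^{\varepsilon'}|<C_0/N,\qquad|M_n[\mu]-M_n^{\varepsilon'}[\mu]|\le C(1+\nu).\tag{4.5}$$

(b) *For each $\varepsilon$ there is an $N$-run with gain $\varepsilon$ whose word $\mathbf w$ has the following property. For any events $E_w$ determined by the inputs, and any $q\in(0,1)$,*
$$P\big(E_{w(\varepsilon')}\text{ occurs for some }\varepsilon'\text{ attached to }\varepsilon\big)\le C_qP(E_{\mathbf w})^q,\tag{4.6}$$
*where the left side is an outer probability.*

*Proof.* The states agree because the words agree. Since $H$ is Lipschitz for each decision,
$$|\theta_n-\theta_n^{\varepsilon'}|\le|\varepsilon/\varepsilon'-1|\,|\theta_n^{\varepsilon'}-\theta_*|+C\varepsilon\sum_{j<n}|\theta_j-\theta_j^{\varepsilon'}|.$$
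Gronwall's inequality gives the second assertion of (4.5) and determines $C_0$. The summands of the two sums $M$ differ by $O(1/N)$ except at free steps, which gives the third assertion.

Call $w$ *admissible* if the forced run $(\varepsilon,w)$ obeys the decision rule at every step that is not free. By (4.5) and (C2), $w(\varepsilon')$ is admissible whenever $\varepsilon'$ is attached to $\varepsilon$.

Construct $\mathbf w$ by choosing an independent uniform element of $\mathcal A$ at each free step. Given the inputs, it equals an admissible word $w$ with probability $|\mathcal A|^{-\nu(w)}$. Hence
$$\sum_wP(w\text{ is admissible and }E_w\text{ occurs})=E\big[|\mathcal A|^\nu1_{E_{\mathbf w}}\big].$$
Hölder's inequality and (4.1) give (4.6). ∎

Since $|\theta_n^{\varepsilon'}-\theta_*|\le C$, a grid of $O(N)$ points suffices to attach every gain. The last identity thus also proves the count of decision sequences mentioned in section 1.

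**Lemma 4.5** (proved in section 7). *For each increment function $\mu$ and $\beta>0$, there is $\alpha>1$ such that, for all $N$-runs and $1\le\lambda\le\log N$,*
$$P\big(\operatorname{dist}(W[\mu]/\sqrt{2\lambda},K_0[\Sigma_\mu])>\beta\big)\le Ce^{-\alpha\lambda}.$$

*Proof of Theorem 3.5.* Suppose that $\varepsilon'$ is attached to $\varepsilon$ and $|\varepsilon-\varepsilon'|\le\rho/N$. The indices $t/\varepsilon$ and $t/\varepsilon'$ differ by $O(\rho N)$. Comparing with the forced run in (4.5), we get

$$\|\Theta^{\varepsilon'}-\Theta\|+\|W^{\varepsilon'}[\mu]-W[\mu]\|\le C(1+\nu)N^{-1/2}+C\rho N^{1/2}.\tag{4.7}$$

First take a grid of mesh $N^{-3}$. Every gain is attached to its neighbors in this grid. By (4.6), the bounds $\nu\prec1$ and (4.3) hold simultaneously for all the associated forced runs. By (4.7), the bounds (4.3) then hold simultaneously for the algorithms with *all* gains in $[1/N,2/N]$. The Borel–Cantelli lemma along $N=2^j$ gives the first assertion.

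Next take a grid of mesh $N^{-1-\kappa-\eta}$, with $\eta>0$. W.o.p. every gain is again attached to its neighbors. For $\kappa=1$ this is automatic. For $\kappa=1/2$ it follows from the simultaneous form of (4.3), because $\theta^0\equiv\theta_*$.

The errors (4.7) are uniformly $o(1)$ w.o.p. Take $\lambda=\kappa\log N$. By Lemmas 4.4 and 4.5, the probability that some $W^{\varepsilon'}[\mu]/\sqrt{2\lambda}$ is farther than $2\beta$ from $K_0[\Sigma_\mu]$ is at most $CN^{\kappa+\eta-q\alpha\kappa}$. Choose $q$ and $\eta$ to make the exponent negative, and apply Borel–Cantelli along $N=2^j$. ∎

## 5. Proof of Theorem 3.6.

Write $\Sigma_t=\Sigma_\mu(\theta^0(t))$. For $\psi\in C_c^\infty((0,T),\mathbb R^d)$, put

$$\phi(t)=\int_0^t\Sigma_s\psi(s)\,ds,\qquad\mathcal I=\int_0^T\psi(s)^\top\Sigma_s\psi(s)\,ds.\tag{5.1}$$

The paths (5.1) with $\mathcal I<1$ are dense in $K_0[\Sigma_\mu]$. Indeed, a control may be projected pointwise onto the range of $\Sigma_s^{1/2}$, and then approximated in $L^2$ by functions $\Sigma^{1/2}\psi$. The same is true if $\psi$ must be supported in a given open set of full measure.

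Both of our lower bounds use the following change of measure.

**Lemma 5.1** (proved in section 7). *Let $\mu$ be any increment function. Fix $\psi$ as above, $\mathcal I'>\mathcal I$, and $\beta>0$. For the algorithm with gain $\varepsilon$, and $1\le\lambda\le\log N$, put*
$$\xi_{n+1}=\sqrt{2\lambda\varepsilon}\,\psi(n\varepsilon)\cdot\mu_{n+1},\qquad L=\prod_n(1+\xi_{n+1}),$$
$$\mathcal G=\big\{\|W^\varepsilon[\mu]/\sqrt{2\lambda}-\phi\|\le\beta,\ \ L\le e^{\lambda\mathcal I'}\big\}.$$
*For large $N$ we have $L>0$, $EL=1$, $EL^4\le N^C$, and $E[L1_{\mathcal G^c}]\le Ce^{-c\lambda}$.*

*Proof of Theorem 3.6.* **Step 1: nearby gains.** Consider two $N$-runs on one filtration whose gains differ by at most $\rho/N$, where $\rho\ge N^{-1/3}$. By (4.3), $|\theta_n-\theta_n'|\le C\rho$ w.o.p.

Let $y,\ell,p_0$ be as in Definition 2.4, and let $\chi_j$ be the indicator of $y(X_{j\ell})\ne y(X'_{j\ell})$. Suppose that $|\theta_{j\ell}-\theta'_{j\ell}|\le C\rho$. By (C2), both states follow the dynamics frozen at $\theta_{j\ell}$ for the next $\ell$ steps, except with conditional probability $C\rho$. Therefore
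$$E[\chi_{j+1}\mid\mathcal F_{j\ell}]\le(1-p_0)\chi_j+C\rho.$$
Summing and applying Azuma's inequality gives $\sum_j\chi_j\le C\rho N$ w.o.p. By Lemma 8.2, the number of blocks that depart from the frozen dynamics obeys the same bound.

Thus $y(X_n)\ne y(X_n')$ at no more than $C\rho N$ times. By (2.1),
$$\sum_nE[|\mu_{n+1}-\mu_{n+1}'|^2\mid\mathcal F_n]\le C\rho N\quad\text{w.o.p.}$$
Freedman's inequality now gives, for $0<x\le N^{1/6}$ and every $p$,

$$P\big(\max_n|M_n-M_n'|>x\sqrt N\big)\le Ce^{-cx^2/\rho}+C_pN^{-p}.\tag{5.2}$$

**Step 2: convergence to $K_0[\Sigma_\mu]$.** Fix $\beta>0$, and put $\lambda=\log\log N$ and $\mathcal D_l=\{(1+i2^{-l})/N:0\le i\le2^l\}$. Let $l_1$ be the largest $l$ with $2^{-l}\ge N^{-1/3}$.

For each point of a grid of mesh $N^{-3}$, compare the $N$-run of Lemma 4.4(b) with the algorithm at the nearest point of $\mathcal D_{l_1}$ below it. Use (5.2) with $x=N^{-1/7}$, followed by Lemma 4.4. We find that w.o.p. every $M^\varepsilon$ is uniformly within $2N^{1/2-1/7}$ of the martingale at the corresponding point of $\mathcal D_{l_1}$.

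Now round down successively from $\mathcal D_{l_1}$ to $\mathcal D_{l_0}$, where $l_0$ is a constant. At level $l$, apply (5.2) with $x_l=\beta\sqrt\lambda\,2^{-(l-l_0)/4}$. For large $l_0$, the total failure probability is at most
$$C\sum_{l>l_0}2^l\exp\big(-c\beta^2\lambda\,2^{(l+l_0)/2}\big)+CN^{-1}\le Ce^{-2\lambda}.$$
Outside this event, every $\varepsilon$ has some $\varepsilon_0\in\mathcal D_{l_0}$ with
$$0\le\varepsilon-\varepsilon_0\le2^{1-l_0}/N,\qquad\max_n|M_n^\varepsilon-M_n^{\varepsilon_0}|\le7\beta\sqrt{\lambda N}.$$

By Lemma 4.5, all the paths $W^{\varepsilon_0}/\sqrt{2\lambda}$ are within $\beta$ of $K_0[\Sigma_\mu]$, except with probability $Ce^{-\alpha\lambda}$. Also,
$$\sqrt\varepsilon\,M^{\varepsilon_0}_{t/\varepsilon}=\sqrt{\varepsilon/\varepsilon_0}\;W^{\varepsilon_0}(t\varepsilon_0/\varepsilon).$$
The set $K_0[\Sigma_\mu]$ is bounded and equicontinuous. For large $l_0$, it follows that all $W^\varepsilon/\sqrt{2\lambda}$ are within $12\beta$ of it. The failure probabilities are summable along $N=2^j$, because $\alpha>1$.

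**Step 3: accumulation points.** Fix $\phi$ as in (5.1), with $\mathcal I<\mathcal I'<1$, and choose $b>1$ with $b\mathcal I'<1$. Apply Lemma 5.1 with
$$N_j=\exp(j^b),\qquad\varepsilon_j=1/N_j,\qquad\lambda_j=b\log j.$$
Let $\mathcal H_j=\sigma(U_n:n\le n_{N_j})$, so that $\mathcal G_j\in\mathcal H_j$.

Since $\psi$ vanishes near zero and $N_{j-1}/N_j\to0$, we have $E[L_j\mid\mathcal H_{j-1}]=1$ for large $j$. Hence
$$P(\mathcal G_j\mid\mathcal H_{j-1})\ge j^{-b\mathcal I'}(1-r_j),\qquad r_j=E[L_j1_{\mathcal G_j^c}\mid\mathcal H_{j-1}]\in[0,1].$$
As $Er_j\to0$, the ratio of $\sum_{j\le J}j^{-b\mathcal I'}(1-r_j)$ to $\sum_{j\le J}j^{-b\mathcal I'}$ tends to one in $L^1$. The conditional probabilities therefore have infinite sum a.s.

By Lévy's lemma, infinitely many $\mathcal G_j$ occur. Let $\beta$ tend to zero along a sequence, and let $\phi$ range over a countable dense set. ∎

## 6. Proof of Theorem 3.7.

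We work with the extended algorithm throughout this section.

*Proof of part (a).* By (4.4), the predictable quadratic variation of $M[\tilde m]$ up to time $T/\varepsilon$ is $O_\prec(N^{1/2})$ for every $N$-run. Freedman's inequality gives $\|W[\tilde m]\|\prec N^{-1/4}$. Lemma 4.4 and (4.7) make this bound simultaneous in the gain, and Borel–Cantelli finishes the proof. ∎

Part (b) rests on a decorrelation estimate for two very close gains.

**Notation 6.1.** Fix $\eta\in(0,1/20)$, a set $V$ as in (C6), and an interval $[t_1,t_2]\subset(0,T)$ with $\theta^0([t_1,t_2])\subset V$. Consider the algorithms with gains

$$\varepsilon,\varepsilon'\in[1/N,(1+N^{-\eta})/N],\qquad\rho:=|1-\varepsilon'/\varepsilon|\ge\tfrac12N^{-\kappa+\eta}.\tag{6.1}$$

Primes refer to the second algorithm. Put $\delta_n=\theta_n-\theta_n'$, and let $\mathcal T$ be the set of integers in $[t_1N,t_2N)$.

By (4.3), w.o.p. for all $n\in\mathcal T$, both estimates are at distance at least $c$ from the complement of $V$, and $|\delta_n|\le N^{-\eta/2}$. Conditional estimates at time $n$ are asserted on the $\mathcal F_n$-measurable event where these properties hold at that time.

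**Theorem 6.2.** *Let $b_n,b_n'$ be bounded nonrandom vectors, and put*
$$\gamma_n=E[(b_n\cdot\tilde m_{n+1})(b_n'\cdot\tilde m_{n+1}')\mid\mathcal F_n].$$
*Then $\sum_{n\in\mathcal T}\gamma_n\prec N^{1-\eta/2}$.*

We first dispose of a trivial case. Any two points of a set $B=\sigma(S)\in\mathcal B$ form a pair that lies in a class. Indeed, for any product $\sigma'$, the map $\sigma\sigma'$ permutes $B$, so one of its powers restores the pair. If all classes are silent, then $\tilde m=0$ a.s. on $V$, and Theorem 6.2 is immediate. We therefore assume that some class is noisy.

Call a time $n$ *good* if
$$|\delta_n|\ge N^{-0.6}\quad\text{and}\quad\rho|h(\theta_n)|\le N^{0.2}|\delta_n|.$$

**Lemma 6.3.** *The number of times in $\mathcal T$ that are not good is $O_\prec(N^{1-\eta/2})$.*

**Remark 6.4.** In a noisy class, $\delta_n$ diffuses and so spends little time near zero. In a silent class there is no diffusion. There the difference between the gains pushes the estimates apart, until their decisions differ and the class changes. The lower bound on $\rho$ in (6.1) is what makes this happen in $o(N)$ steps.

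*Proof of Lemma 6.3.* Suppose first that $\kappa=1$ and $\rho>N^{-0.45}$. By uniqueness for (1.2), $h$ does not vanish on the trajectory. Since $t_1>0$, (4.3) gives $|\delta_n|\ge c\rho$ throughout $\mathcal T$ w.o.p., so all times are good.

In the remaining cases, (4.3) gives

$$|\delta_n|+\rho|h(\theta_n)|\prec N^{-0.45}.\tag{6.2}$$

It is then enough to count the times with $|\delta_n|<N^{-0.6}$.

Say that the runs are *apart* at time $n$ if $(X_n,X_n')$ lies in a noisy class. Say that a *conflict* occurs at $n$ if $\min_x\Delta(\theta_n,x,U_{n+1})\le|\delta_n|$. A conflict has conditional probability at most $C|\delta_n|$. Without a conflict, both runs use the same map.

By (C5), both runs follow any prescribed sequence of maps of bounded length with conditional probability at least $c$. We refer to this as *steering*.

**Step 1: time spent apart.** Apply Lemma 8.3 to $\hat\theta_n-\hat\theta_n'=\delta_n+O(1/N)$. By (4.2) and (6.2), the absolute values of its nonmartingale increments sum to $O_\prec(N^{-0.45})$.

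From a noisy class we can steer to a pair at which $\varepsilon m_{n+1}-\varepsilon'm_{n+1}'$ has conditional second moment at least $cN^{-2}$. This uses (C6)(ii), (2.1), and $\rho+|\delta_n|=o(1)$. Lemmas 8.2 and 8.3 therefore give, for $r\ge N^{-0.8}$,

$$\#\{n\in\mathcal T:\text{apart},\ |\delta_n|\le r\}\prec rN^{1.55}.\tag{6.3}$$

Another application of Lemma 8.2 gives

$$\#\{n\in\mathcal T:\text{apart},\ |\delta_n|\le r,\ \text{conflict at }n\}\prec1+r^2N^{1.55}.\tag{6.4}$$

**Step 2: the rate of moving apart.** Write $x\approx y$ if $m(\theta,\sigma x,U)=m(\theta,\sigma y,U)$ a.s. for every $\theta\in V$ and every product $\sigma$, including the empty one. This is an equivalence relation preserved by $\mathcal M$. Pairs in silent classes are equivalent, and pairs in noisy classes are not.

Suppose $\delta_n\ne0$. By (C6)(i), some $(g,g')$ with $p_{gg'}(\theta_n,\theta_n')\ge c|\delta_n|$ links a silent class to a noisy one. Thus $(\sigma gx,\sigma g'y)$ lies in a noisy class for some $x\approx y$ and some product $\sigma$.

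By irreducibility, any other silent class contains a pair $(x,y'')$ with the same first coordinate. Since $y''\approx y$, every class reachable from $(\sigma gx,\sigma g'y'')$ is noisy. So $(g,g')$ links *every* silent class to a noisy class.

Steering and the Lipschitz continuity of $p_{gg'}$ now give a constant $\ell_0$ such that, from any pair of states,

$$P(\text{apart at }n+\ell_0\mid\mathcal F_n)\ge c|\delta_n|-C/N.\tag{6.5}$$

**Step 3: intervals in which the runs are never apart.** Let $I\subset\mathcal T$ be such an interval, of length $\ell\le N/\log N$. The following bounds hold simultaneously for all such $I$. By (6.5) and Lemma 8.2,

$$\sum_{n\in I}|\delta_n|\prec1,\tag{6.6}$$

so $I$ contains $O_\prec(1)$ conflicts.

By steering and Lemma 8.2, w.o.p. the pair visits a class during every $\log^3N$ consecutive times. Within $I$ that class is silent, and equivalence can be lost only at a conflict. Hence $X_n\approx X_n'$ at all but $O_\prec(1)$ times in $I$.

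At a time with $X_n\approx X_n'$ and no conflict, $|m_{n+1}-m_{n+1}'|\le C|\delta_n|$ a.s. Subtracting the two versions of (4.2) and using (6.6), we obtain

$$\delta_n-\delta_j=(1-\varepsilon'/\varepsilon)(\theta_n-\theta_j)+O_\prec(1/N),\qquad j,n\in I.\tag{6.7}$$

We claim that

$$\rho\,\ell^{1+\kappa}\prec N.\tag{6.8}$$

This is immediate if $\ell\le N^{0.55}$, because $\rho\le N^{-0.45}$ when $\kappa=1$. Suppose $\ell>N^{0.55}$. By (6.6), $|\delta_n|\prec1/\ell$ for at least half of the times in $I$. By (6.7), the corresponding estimates $\theta_n$ form a set of diameter $O_\prec(1/(\rho\ell))$.

If $\kappa=1$, two of these times are at least $\ell/3$ apart. By (4.3), the diameter is then at least $c\ell/N$, which proves (6.8).

If $\kappa=1/2$, then $h(\theta_n)\prec N^{-1/2}$. Since a noisy class exists, for each $\theta\in V$ some state $x$ has $E|m(\theta,x,U)|^2\ge c$. By steering, w.o.p. every $\log^3N$ consecutive times include one with $E[|m_{n+1}|^2\mid\mathcal F_n]\ge c$. Lemma 8.3, applied to $\hat\theta$, now shows that any ball of radius $r\ge1/N$ contains $\theta_n$ for only $O_\prec(rN\sqrt\ell)$ times $n\in I$. Thus $\ell\prec N/(\rho\sqrt\ell)$, which is (6.8).

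By (6.1) and (6.8),

$$\ell\prec N^{1-\eta/2}.\tag{6.9}$$

In particular, the restriction $\ell\le N/\log N$ can be dropped, since a longer interval would contain one that violates (6.9).

The oscillation of $\theta$ on $I$ is $O_\prec(\ell^\kappa/N)$. This is trivial for $\kappa=1$, and follows from (4.2) and Azuma's inequality for $\kappa=1/2$. Also $(\rho/N)^{1/(1+\kappa)}\le N^{-2/3}$ in both cases. Thus (6.6)–(6.8) give

$$\operatorname{osc}_I\delta\prec\min(1/\ell,\,N^{-2/3}),\qquad\max_I|\delta_n|\prec1/\ell.\tag{6.10}$$

**Step 4: summation.** By (6.3), the runs are apart with $|\delta_n|<N^{-0.6}$ at $O_\prec(N^{0.95})$ times.

It remains to consider the maximal intervals of Step 3 that contain a time with $|\delta_n|<N^{-0.6}$. One of them may begin at the left end of $\mathcal T$. Each of the others immediately follows a conflict at a time when the runs are apart. By (6.10), $|\delta|\le2N^{-0.6}$ at that time.

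By (6.4), only $O_\prec(1)$ of these conflicts have $|\delta|\le N^{-0.8}$. By (6.9), their intervals and the initial one have total length $O_\prec(N^{1-\eta/2})$.

Group the remaining conflicts into dyadic ranges $r/2<|\delta|\le r$, with $N^{-0.8}\le r\le4N^{-0.6}$. By (6.4) and (6.10), the intervals in one group have total length
$$\prec\frac{1+r^2N^{1.55}}r\le CN^{0.95}.$$
There are $O(\log N)$ groups, and the lemma follows. ∎

**Lemma 6.5** (proved in section 7). *Let $N^{-0.6}\le r\le N^{-\eta/2}$. Let $\vartheta_n,\vartheta_n'$ be nonrandom sequences in $V$, with increments $O(1/N)$ and $r/2\le|\vartheta_n-\vartheta_n'|\le2r$. Drive two chains on $\hat S$ by these parameters and common inputs. There are $\tau\le C/r$ and a fixed point of $\hat S^2$ which the pair occupies after $\tau$ steps with probability at least $c$, from any starting pair.*

*Proof of Theorem 6.2.* Put $\ell=\lfloor N^{0.63}\rfloor$. Consider a block of $\ell$ steps that begins at a good time $j$. Condition on $\mathcal F_j$, and put $r=|\delta_j|$.

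Let $\vartheta_{n+1}=\vartheta_n+\varepsilon h(\vartheta_n)$ with $\vartheta_j=\theta_j$, and define $\vartheta'$ similarly. On the block, $|h(\vartheta_n)|\le2|h(\theta_j)|$. Hence $\vartheta_n-\vartheta_n'$ changes by at most
$$C(\ell/N)\big(\rho|h(\theta_j)|+r\big)\le CN^{-0.17}r.$$
Lemma 6.5 thus applies to the auxiliary chains that are driven by $\vartheta,\vartheta'$ and start from the actual states at time $j$.

By (4.2) and Gronwall's inequality, $E[|\theta_n-\vartheta_n|\mid\mathcal F_j]\le C\sqrt\ell/N$, and likewise for the second run. By (C2), the auxiliary and actual chains differ somewhere in the block with conditional probability at most $C\ell^{3/2}/N$. Now $\gamma_n$ is a bounded function of the two estimates and the two states, and it is Lipschitz in the estimates. Passing to the auxiliary system therefore changes the conditional mean of the block sum by at most $C\ell^{5/2}/N$.

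In the auxiliary system, suppose that the first chain starts at $(B_j,x)$ with $x$ uniform on $B_j$. Its sets $B_n$, and the whole second chain, do not depend on $x$. Given the inputs, its point at time $n$ is uniform on $B_n$, because the maps act bijectively on these sets. Since
$$\sum_{x\in B}\tilde m(\theta,(B,x),u)=0,$$
every summand has mean zero for this starting law.

By Lemma 6.5 and Doeblin's contraction, returning to the actual starting law changes the mean of the block sum by at most $C\tau$. Therefore
$$\Big|E\Big[\sum_{n=j}^{j+\ell-1}\gamma_n\,\Big|\,\mathcal F_j\Big]\Big|\le C\tau+C\ell^{5/2}/N\le CN^{0.6}.$$

Cut $\mathcal T$ into blocks of length $\ell$, using any of the $\ell$ possible offsets. There are $O(N^{0.37})$ blocks. By Azuma's inequality, the blocks with good starting times contribute $O_\prec(N^{0.97}+\sqrt{N\ell})$, simultaneously for all offsets.

By Lemma 6.3, some offset has only $O_\prec(N^{1-\eta/2}/\ell)$ other full blocks. These contribute $O_\prec(N^{1-\eta/2})$, and the two ends contribute $O(\ell)$. Since $\eta<1/20$, the theorem follows. ∎

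*Proof of Theorem 3.7(b).* The times in $(0,T)$ at which (C6) holds form an open set of full measure. Take $\mu=\tilde m$, and choose $\psi$ with compact support in this set such that $\mathcal I<\mathcal I'<1$. Choose $\eta\in(0,1/20)$ with $\kappa\mathcal I'<\kappa-3\eta$. Put
$$\lambda=\kappa\log N,\qquad J=\lfloor N^{\kappa-2\eta}\rfloor,\qquad\varepsilon_i=\frac{1+iN^{-\kappa+\eta}}N\quad(0\le i<J).$$
Any two of these gains satisfy (6.1). Let $\xi^i,L_i,\mathcal G_i$ be as in Lemma 5.1.

For $i\ne j$, put $c_n=E[\xi^i_{n+1}\xi^j_{n+1}\mid\mathcal F_n]$. Cover a neighborhood of the support of $\psi$ by finitely many nonoverlapping intervals of the kind in Notation 6.1. Theorem 6.2 gives $\sum_nc_n\prec N^{-\eta/2}$.

The variable $L_iL_j/\prod_n(1+c_n)$ has mean one, since each of its factors has conditional mean one. Moreover, w.o.p. $\prod_n(1+c_n)\le\exp(N^{-\eta/4})$. The exceptional event contributes negligibly to $EL_iL_j$, by the fourth moment bound in Lemma 5.1. Hence
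$$EL_iL_j\le1+CN^{-\eta/4}.$$

Let $Y=J^{-1}\sum_iL_i1_{\mathcal G_i}$. Then $EY\ge1-CN^{-c}$, while
$$EY^2\le\frac{N^{\kappa\mathcal I'}}J+\max_{i\ne j}EL_iL_j\le1+CN^{-\eta/4}.$$
Chebyshev's inequality gives $P(Y=0)\le CN^{-c}$.

Thus, almost surely, some $\mathcal G_i$ occurs for every large $N$ that is a power of two. Let $\beta$ tend to zero along a sequence, and let $\phi$ range over a countable dense set of the paths (5.1). ∎

## 7. Proofs of technical lemmas.

*Proof of Lemma 2.3.* Work in the Banach space of bounded Borel functions modulo constants. There (C3) gives $\|P_\theta^n\|\le Ce^{-cn}$, and (C2) gives $\|P_\theta-P_{\theta'}\|\le C|\theta-\theta'|$. By the resolvent identity, $(I-P_\theta)^{-1}$ is bounded and Lipschitz in $\theta$.

Let $v_R(\theta,\cdot)$ be the representative of $(I-P_\theta)^{-1}R(\theta,\cdot)$ that vanishes at $x_*$. Then $R-(I-P_\theta)v_R$ is constant in $x$ and Lipschitz in $\theta$. Integration against $\pi_\theta$ identifies it as $\bar R$. ∎

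*Proof of Lemma 4.3.* Equation (4.2) follows from (2.2) and the Lipschitz continuity of $v$. At a free step its error is at most $C/N$. Hence $e_n=\theta_n-\theta^0(n\varepsilon)$ satisfies
$$e_n=\varepsilon M_n[m]+\varepsilon\sum_{j<n}\big(h(\theta_j)-h(\theta^0(j\varepsilon))\big)+O((1+\nu)/N).$$
The inequalities of Azuma and Gronwall give $e_n\prec N^{-1/2}$. Linearizing $h$ and replacing the sum by an integral gives
$$\Theta(t)=W[m](t)+\int_0^t\nabla h(\theta^0(s))\Theta(s)\,ds+O_\prec(N^{-1/2}).$$
This proves (4.3).

For (4.4), apply Lemma 2.3 to $R(\theta,x)=E[\mu\mu^\top(\theta,x,U)]$. Up to an error $O(1+\nu)$, the sum $\sum_{j<n}(R(\theta_j,X_j)-\bar R(\theta_j))$ is a martingale with the bounded increments
$$v_R(\theta_j,F(\theta_j,X_j,U_{j+1}))-P_{\theta_j}v_R(\theta_j,X_j).$$
It is therefore $O_\prec(N^{1/2})$. Now use (4.3) and the Lipschitz continuity of $\bar R=\Sigma_\mu$. ∎

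*Proof of Lemma 4.5.* Divide $[0,T]$ into $J$ equal intervals. Choose $J$ so large that the members of $K_0[\Sigma_\mu]$ oscillate by at most $\beta/4$ on each. By Azuma's inequality, for large $J$ the same holds for $W/\sqrt{2\lambda}$, except with probability $Ce^{-2\lambda}$.

Let $Y\in\mathbb R^{dJ}$ be the vector of increments of $W/\sqrt{2\lambda}$ over these intervals. Let $\mathcal E$ be the set of increment vectors of $K_0[\Sigma_\mu]$. It suffices to bound the probability that $\operatorname{dist}(Y,\mathcal E)\ge\beta'$, where $\beta'=\beta/(4\sqrt J)$.

The support function of $\mathcal E$ is $\sigma_z=(z^\top\Lambda z)^{1/2}$. Here $\Lambda$ is block diagonal, and its blocks are the integrals of $\Sigma_\mu(\theta^0)$ over the intervals. By separation and compactness, there is a finite set of unit vectors $z$ such that each $y$ at distance $\beta'$ from $\mathcal E$ satisfies $z\cdot y\ge\sigma_z+\beta'/2$ for one of them. Since $0\in\mathcal E$, scaling gives the same conclusion at larger distances.

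Up to an error $O(N^{-1/2})$, the variable $\sqrt{2\lambda}\,z\cdot Y$ is a martingale sum with increments $O(N^{-1/2})$. By (4.4), its predictable quadratic variation is $\sigma_z^2+o(1)$ w.o.p. Freedman's inequality gives
$$P(z\cdot Y\ge\sigma_z+\beta'/2)\le\exp\Big(-\lambda\,\frac{(\sigma_z+\beta'/3)^2}{\sigma_z^2+o(1)}\Big)+CN^{-2}.$$
Summing over the finitely many $z$ proves the lemma. ∎

*Proof of Lemma 5.1.* The $\xi_n$ are martingale differences with $|\xi_n|\le C\sqrt{\lambda/N}$. Hence $L>0$, $EL=1$, and $EL^4\le e^{C\lambda}\le N^C$. In particular, an event that holds w.o.p. under $P$ also holds w.o.p. under $dQ=L\,dP$.

We have
$$E_Q[\mu_{n+1}\mid\mathcal F_n]=\sqrt{2\lambda\varepsilon}\,E[\mu_{n+1}\mu_{n+1}^\top\mid\mathcal F_n]\,\psi(n\varepsilon),$$
$$E_Q[\log(1+\xi_{n+1})\mid\mathcal F_n]=\tfrac12E[\xi_{n+1}^2\mid\mathcal F_n]+O((\lambda/N)^{3/2}).$$
By (4.4) and summation by parts, w.o.p. the $Q$-compensator of $W^\varepsilon[\mu]/\sqrt{2\lambda}$ is $\phi+o(1)$ uniformly, and that of $\lambda^{-1}\log L$ is $\mathcal I+o(1)$.

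Both remaining martingales have increments $O((\lambda N)^{-1/2})$. Azuma's inequality under $Q$ gives $Q(\mathcal G^c)\le Ce^{-c\lambda}$. ∎

*Proof of Lemma 6.5.* Take $\lceil1/r\rceil$ consecutive blocks of a large fixed length, and let $\tau$ be their total length. Call $(g,g')$ *available* in a block if it satisfies the inequality in (C6)(i) at the block's first time. Since $r\gg1/N$, it then has probability at least $cr$ throughout the block.

There are finitely many possible sets of available pairs. One set is therefore shared by at least $c/r$ blocks, other than the first and the last.

In the first block, steer the two points into a class $\Gamma_0$. Choose distinct classes $\Gamma_0,\dots,\Gamma_s$, ending at the diagonal, such that consecutive ones are linked by pairs in the shared set. Here $s\le|S|^2$. Each link can be carried out within one block, from any point of its class, using exactly one step at which the two maps differ.

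Select $s$ of the shared blocks and carry out the links there, in order. Require equal maps at all other steps. In the last block, steer the common point to $x_*$ and apply $\sigma_0$. Both chains then end at $(\sigma_0(S),\sigma_0x_*)$.

For each selection this event has probability at least $c(cr)^s(1-Cr)^\tau\ge cr^s$. Different selections give disjoint events, and there are at least $cr^{-s}$ selections. ∎

## 8. Useful results.

**Theorem 8.1** (see [5, 15]).

(a) *Let $M$ be a real martingale with $M_0=0$ and increments bounded in absolute value by $b$. For $x,s>0$, the inequalities of Azuma and Freedman state that*
$$P\big(\max_{j\le n}M_j\ge x\big)\le e^{-x^2/(2nb^2)},\qquad P\big(\max_{j\le n}M_j\ge x,\ \langle M\rangle_n\le s\big)\le e^{-x^2/(2(s+bx))}.$$

(b) *(Lévy's lemma.) If events $E_j$ are adapted to a filtration $(\mathcal H_j)$ and $\sum_jP(E_j\mid\mathcal H_{j-1})=\infty$ a.s., then a.s. infinitely many $E_j$ occur.*

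**Lemma 8.2.** *Fix $\ell_0$. Let $E_n\in\mathcal F_{n+\ell_0}$ and $p_n=P(E_n\mid\mathcal F_n)$. W.o.p., for all intervals $I\subset[0,n_N]$,*
$$\sum_I1_{E_n}\le C\Big(\sum_Ip_n+\log^2N\Big),\qquad\sum_Ip_n\le C\Big(\sum_I1_{E_n}+\log^2N\Big).$$

*Proof.* Along each residue class mod $\ell_0$, the processes
$$\exp\sum\big(1_{E_n}-(e-1)p_n\big)\quad\text{and}\quad\exp\sum\big((1-e^{-1})p_n-1_{E_n}\big)$$
are supermartingales. Apply Markov's inequality and a union bound over intervals. ∎

The last lemma is a discrete form of the usual convexity bound for occupation times.

**Lemma 8.3.** *Let $Z_n\in\mathbb R^d$ be adapted, with $Z_0$ nonrandom. Suppose $Z_{n+1}-Z_n=b_n+\xi_{n+1}$, where the $\xi_n$ are martingale differences and $|b_n|+|\xi_{n+1}|\le C/N$. Call $n$ active if $E[|\xi_{n+1}|^2\mid\mathcal F_n]\ge cN^{-2}$. Simultaneously for all intervals $I\subset[0,n_N]$, all $z$, and all $r\ge1/N$,*
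$$\#\{n\in I:n\text{ active},\ |Z_n-z|\le r\}\prec rN^2\Big(\sum_I|b_n|+\frac{|I|^{1/2}}N\Big).$$

*Proof.* The process stays in a bounded neighborhood of $Z_0$. It is therefore enough to treat polynomially many pairs $(z,r)$, with $r$ dyadic and $z$ on a grid of mesh $1/N$.

The function $\varphi(y)=(r^2+|y-z|^2)^{1/2}$ is convex and 1-Lipschitz. Its Hessian is at least $c/r$ times the identity on $|y-z|\le Cr$. Hence
$$d_n=E[\varphi(Z_n+\xi_{n+1})-\varphi(Z_n)\mid\mathcal F_n]$$
is nonnegative, and is at least $c/(rN^2)$ at every time being counted.

Telescoping and Azuma's inequality give
$$\sum_Id_n\le|Z_{\max I+1}-Z_{\min I}|+\sum_I|b_n|+O_\prec(|I|^{1/2}/N)\prec\sum_I|b_n|+\frac{|I|^{1/2}}N.$$
The lemma follows. ∎
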